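# On the Loss of Scale in Composition Bounds for the Fat-Shattering Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fat-shattering dimension of a uniformly continuous composition of $k$ classes is at most a multiple of the sum of their dimensions, taken at a finer scale. The best known estimate attains a multiplier of order $(\log k)^{1+\varepsilon}$ by shrinking the scale by a factor of order $1/\varepsilon$. We show that a factor of $(1/\varepsilon)^{o(1)}$ suffices, and that the modulus of continuity contributes only an additive logarithmic term, which is optimal. The proof gives the same superpolynomial improvement of the Rudelson–Vershynin bound on sup-norm covering numbers.**

## I. Introduction

Many function classes in learning theory are assembled from simpler ones, and one would like to bound the dimension of the whole by the dimensions of the parts. Given classes $\mathcal F_1,\dots,\mathcal F_k$ on a set $\Omega$ and a function $u$ of $k$ variables, put

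$$u(\mathcal F_1,\dots,\mathcal F_k)=\{x\mapsto u(f_1(x),\dots,f_k(x)) : f_i\in\mathcal F_i\}.$$

For binary classes, composition multiplies the total VC-dimension by $O(\log k)$ [7], and this order is attained by unions [9]. The real-valued counterpart is the following.

**Theorem 1** ([8]; [5, Theorem 3]). *For every $\gamma>0$, $k\ge2$ and uniformly continuous $u:[-1,1]^k\to[-1,1]$, there are $\alpha,\beta>0$ such that all classes $\mathcal F_i\subseteq[-1,1]^\Omega$ satisfy*

$$\operatorname{fat}_\gamma(u(\mathcal F_1,\dots,\mathcal F_k))\le\alpha\sum_{i=1}^k\operatorname{fat}_\beta(\mathcal F_i).\tag{1}$$

Asor, Duan and Kontorovich [5] asked how $\alpha$ and $\beta$ depend on $u$, $k$ and $\gamma$. For $u$ that is $1$-Lipschitz in the sup norm, Attias and Kontorovich [6, Theorem 2] obtained, for every small $\varepsilon>0$,

$$\alpha=C\log^{1+\varepsilon}(k/\gamma),\qquad \beta=c\,\varepsilon\gamma.\tag{2}$$

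In the same setting, our result gives

$$\alpha=C\log(2/\gamma)+\lambda\,(\log k)^{1+\varepsilon},\qquad\beta=\gamma/\lambda,\tag{3}$$

where

$$\lambda=\exp\Big(O\big(\sqrt{\log(1/\varepsilon)}\,\log\log(1/\varepsilon)\big)\Big)=(1/\varepsilon)^{o(1)}.$$

Thus, when the scale is divided by $\lambda$, the excess exponent $\varepsilon$ decays faster than every power of $1/\lambda$. In (2) it is of order $1/\lambda$.

Section IV derives this bound, for all uniformly continuous $u$, from a new estimate on covering numbers. Section V proves that estimate.

## II. Related work

Bounds of the form (1) are usually proved through covering numbers. Duan [8] used the $L_2$ estimate of Mendelson and Vershynin [11], which loses a power of $k$ in the scale. Sup-norm covers avoid this loss. For a class of dimension $d$ on $n$ points, Alon et al. [2] bounded the sup-norm entropy by $O(d\log^2n)$. Rudelson and Vershynin [13] reduced this to $O(d\log^{1+\varepsilon}(n/d))$, with $d$ measured at $c\varepsilon$ times the covering radius. Their theorem is the source of (2), and the two are the closest predecessors of this paper.

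Aiyer et al. [1] recently proved an $O(\log^2n)$ entropy bound at the optimal scale. They also proved an $O(\log n)$ bound at a fixed multiple of that scale, with a constant that may depend on the dimension. For (1), linear dependence on $d$ is needed, together with $n/d$ in place of $n$. Alon, Hanneke, Moran and Waknine [4] obtained $L_2$ covers at the optimal scale, and their Table 1 surveys the known covering bounds. To our knowledge, the order of the trade-off in [13] has not been improved before.

Several ingredients below come from earlier work. Counting shattered sets is the method of [2], [11], [13], and the scan in Lemma 7 adapts the disambiguation procedure of [3]. Lemma 8 uses the reweighting of boosting [10], and its nested sample sizes parallel the tower of [13]. Convex hulls are controlled through Rademacher averages, as in [12]. The main new step is Lemma 9, which charges many adaptively chosen covers to a single cover chosen in hindsight.

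## III. Definitions

All classes are nonempty. A class $\mathcal F\subseteq\mathbb R^\Omega$ *$\gamma$-shatters* a finite set $S\subseteq\Omega$ if there is $w:S\to\mathbb R$ such that, for every $y\in\{-1,1\}^S$, some $f\in\mathcal F$ has $y(x)(f(x)-w(x))\ge\gamma$ on $S$. The supremum of the sizes of such sets is $\operatorname{fat}_\gamma(\mathcal F)$.

For finite $S$, write $\|f\|_S=\max_{x\in S}|f(x)|$, with $\|f\|_\emptyset=0$. A *$t$-cover of $\mathcal F$ on $S$* is a subset of $\mathcal F$ that comes within $\|\cdot\|_S$-distance $t$ of every member of $\mathcal F$. Its least size is $N(\mathcal F,S,t)$.

Logarithms are natural. We write $H$ for Shannon entropy and $I$ for mutual information. The letters $C,c$ denote positive universal constants that may change between occurrences.

We use two published estimates. In both, $\mathcal F\subseteq[-1,1]^\Omega$.

**Theorem** ([11]). *For every probability measure $\mu$ of finite support and $0<t<1$, the class $\mathcal F$ contains a $t$-cover of itself in $L_2(\mu)$ of size at most $(2/t)^{C\operatorname{fat}_{ct}(\mathcal F)}$.*

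**Theorem** ([13, (1.4) and Section 4]). *Let $0<t<1/2$, $0<\eta<1$ and $d,b\ge1$. If $\operatorname{fat}_{c\eta t}(\mathcal F)\le d$ and $|S|\le de^b$, then*

$$\log N(\mathcal F,S,t)\le Cd\,\big(b+\log(1/t)\big)\,b^\eta.\tag{4}$$

In [13] the bound is written in terms of $|S|$ and the exact dimension $v\le d$ on $S$. Substituting $v=de^{-y}$ with $y\ge0$ gives the form (4).

## IV. Compositional properties

Our main result makes both parameters of Theorem 1 explicit.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $m\ge2$ be an integer and put*

$$\varepsilon=2^{-m^2},\qquad\lambda=m^{Cm}.$$

*Let $k\ge2$, $\gamma>0$ and $0<\delta\le1$. Suppose that $u:[-1,1]^k\to\mathbb R$ satisfies $|u(z)-u(z')|<2\gamma$ whenever $\|z-z'\|_\infty\le\delta$. Then all classes $\mathcal F_i\subseteq[-1,1]^\Omega$ satisfy*

$$\operatorname{fat}_\gamma(u(\mathcal F_1,\dots,\mathcal F_k))\le\Big(C\log\frac2\delta+\lambda(\log k)^{1+\varepsilon}\Big)\sum_{i=1}^k\operatorname{fat}_{\delta/\lambda}(\mathcal F_i).$$

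It follows from the next estimate, which is proved in Section V.

**Theorem 3.** *There is a universal constant $C$ with the following property. Let $m\ge2$ be an integer, $\varepsilon=2^{-m^2}$ and $\lambda_0=m^{Cm}$. Let $\mathcal F\subseteq[-1,1]^\Omega$, $0<t\le1$ and $d,b\ge1$. If $\operatorname{fat}_{t/\lambda_0}(\mathcal F)\le d$ and $|S|\le de^b$, then*

$$\log N(\mathcal F,S,t)\le Cd\log(2/t)+\lambda_0\,d\,b^{1+\varepsilon}.$$

*Proof of Theorem 2:* Take $\lambda\ge4\lambda_0$. Put $v_i=\operatorname{fat}_{\delta/\lambda}(\mathcal F_i)$ and $D=\sum_iv_i$, which we may assume finite. Let the composition $\gamma$-shatter a set $S$ of size $n$.

Fix a smallest $(\delta/2)$-cover of each $\mathcal F_i$ on $S$. If two tuples $(f_1,\dots,f_k)$ have the same centers, their compositions differ by less than $2\gamma$ everywhere on $S$. They therefore cannot realize different labelings, and

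$$2^n\le\prod_{i=1}^kN(\mathcal F_i,S,\delta/2).$$

If $v_i=0$, any two members of $\mathcal F_i$ are within $2\delta/\lambda\le\delta/2$ at every point, so the $i$th factor is $1$. This settles the case $D=0$.

Otherwise we may assume $\xi:=n/D\ge2$. For each $i$ with $v_i\ge1$, apply Theorem 3 with $d_i=\max\{v_i,D/k\}$ and $b=\log(k\xi)$. Since $\sum_id_i\le2D$, we obtain

$$\begin{aligned}\xi\log2&\le C\log(4/\delta)+2\lambda_0(\log k+\log\xi)^{1+\varepsilon}\\&\le C\log(4/\delta)+4\lambda_0(\log k)^{1+\varepsilon}+C\lambda_0\sqrt\xi.\end{aligned}$$

Hence $\xi\le C\log(2/\delta)+C\lambda_0^2(\log k)^{1+\varepsilon}$, and it suffices to take $\lambda\ge C\lambda_0^2$. ■

Letting $m$ grow with $k$ removes the excess exponent.

**Corollary 4.** *Under the hypothesis of Theorem 2 on $u$, inequality (1) holds with $\alpha=C\log(2/\delta)+\lambda_k\log k$ and $\beta=\delta/\lambda_k$, where $\lambda_k=(\log\log k)^{o(1)}$ as $k\to\infty$.*

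*Proof:* Take the least $m\ge2$ with $2^{m^2}\ge\log\log k$. Then $(\log k)^\varepsilon\le e$ and $m\log m=o(\log\log\log k)$. ■

Neither logarithm in $\alpha$ can be avoided, however small $\beta$ is. For $\log k$, take $u=\max$ and the binary classes of [9]. The term $\log(1/\delta)$ is needed already for a Minkowski sum, where one may take $\delta=\gamma/2$.

**Theorem 5.** *For $0<\gamma\le1/12$, there are classes $\mathcal F,\mathcal G$ with values in $[-1/2,1/2]$ such that $\operatorname{fat}_\beta(\mathcal F),\operatorname{fat}_\beta(\mathcal G)\le1$ for all $\beta>0$, while*

$$\operatorname{fat}_\gamma(\mathcal F+\mathcal G)\ge\lfloor\log_2(1/(6\gamma))\rfloor.$$

*Proof:* Let $n$ be the right-hand side and list $\{-1,1\}^n$ as $y_0,\dots,y_{2^n-1}$. On $\Omega=\{1,\dots,n\}$, let $\mathcal F$ consist of the constants $-3\gamma j$ and $\mathcal G$ of the functions $3\gamma j+\gamma y_j$, for $0\le j<2^n$. Each class is totally ordered pointwise, so it cannot realize both labelings $(1,-1)$ and $(-1,1)$ of two points. Their sum contains every $\gamma y_j$. ■

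**Remark 6.** In particular, the multiplier in [5, Corollary 4] must depend on $\gamma$ if it is to serve for all classes.

## V. Covering numbers

We first treat convex classes. In Lemmas 7–10, we fix $R\ge2$, $d\ge1$ and a convex class $\mathcal K\subseteq[-R,R]^\Omega$ with

$$\operatorname{fat}_{1/2}(\mathcal K-\mathcal K)\le d.\tag{5}$$

Since $\mathcal K-\mathcal K$ contains a translate of $\mathcal K$, also $\operatorname{fat}_{1/2}(\mathcal K)\le d$. Rescaling (4) gives a universal $C_0\ge1$ such that

$$\log N(\mathcal K,S,C_0\rho)\le R^Cd\,b^{1+1/\rho}\qquad(\rho\ge2,\ b\ge1,\ |S|\le de^b).\tag{6}$$

If $b\ge1$, $|S|\le de^b$ and $p\ge d$, the number of subsets of $S$ of size at most $p$ is at most

$$e^{bp}(1+e^{-b})^{|S|}\le e^{2bp}.\tag{7}$$

The first lemma provides a sample $Q$ with the following property. When two functions are close on $Q$, the points where they are far apart lie in one of a short list of small sets.

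**Lemma 7.** *There is a universal $a_0\ge16$ such that the following holds. Let $a_0\le a\le b\le a^2$, $|S|\le de^b$ and $r\ge0$, and let $\nu$ be a probability measure on $S$. There are $Q\subseteq S$ and a family $\mathcal U$ of subsets of $S\setminus Q$ such that:*

1. *$|Q|\le de^a$, and $\nu(x)<3/(de^a)$ for all $x\in S\setminus Q$;*
2. *$\log|\mathcal U|\le32db^2/a$, and $\nu(U)\le e^{-a/4}$ for all $U\in\mathcal U$;*
3. *if $g\in\mathcal K-\mathcal K$ and $\|g\|_Q\le r$, then some $U\in\mathcal U$ contains $\{x\in S:|g(x)|\ge r+1\}$.*

*Proof:* Say that $P\subseteq\mathcal K-\mathcal K$ *splits* $E\subseteq S$ if, for every $E'\subseteq E$, some $g\in P$ has $g\ge r+1$ on $E'$ and $g\le r$ on $E\setminus E'$. Let $\phi(P)$ be the number of sets split by $P$. By (5) and (7), $1\le\phi(P)\le e^{2db}$ for nonempty $P$.

Put $P_x^+=\{g\in P:g(x)\ge r+1\}$ and $P_x^-=\{g\in P:g(x)\le r\}$. Neither splits a set containing $x$. If both split $E$, then $P$ splits $E\cup\{x\}$. Therefore

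$$\phi(P_x^+)+\phi(P_x^-)\le\phi(P).\tag{8}$$

Let $\tau=e^{-a/4}$ and $L=de^a/3$. Form $Q$ by including each $x\in S$ independently with probability $q(x)=\min\{1,L\nu(x)\}$.

For $A\subseteq S$, scan $S$ in a fixed order, starting from $P=\mathcal K-\mathcal K$. Call the current point $x$ *heavy* if $\phi(P_x^+)\ge\tau\phi(P)$, and *light* otherwise. Update $P$ as follows:

- if $x$ is light and $x\in A$, replace $P$ by $P_x^+$;
- if $x$ is heavy and $x\in Q$, replace $P$ by $P_x^-$;
- otherwise leave $P$ unchanged.

Let $V_A$ be the set of points found to be heavy.

For fixed $A$, whether $x$ is heavy depends only on the part of $Q$ that precedes $x$. Also $\mathbb E\,e^{-\mathbf 1[x\in Q]}\le e^{-q(x)/2}$. Successive conditioning gives

$$\mathbb E\exp\Big(\tfrac12\sum_{x\in V_A}q(x)-|V_A\cap Q|\Big)\le1.$$

By (7), at most $\exp(16db^2/a)$ sets $A$ have $|A|\le8db/a$. By Markov's inequality and a union bound, with probability at least $1-1/e$ all of them satisfy

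$$\sum_{x\in V_A}q(x)\le2|V_A\cap Q|+32db^2/a+2.\tag{9}$$

With probability at least $2/3$ we also have $|Q|\le3L$. Fix a realization of $Q$ for which both events occur. It contains every $x$ with $q(x)=1$, so property 1 holds.

Now let $g\in\mathcal K-\mathcal K$ satisfy $g\le r$ on $Q$. Construct $A$ during the scan by including exactly the light points at which $g\ge r+1$. Then $g$ remains in $P$ throughout, and (8) gives

$$1\le e^{2db}\,\tau^{|A|}(1-\tau)^{|V_A\cap Q|}.$$

Hence $|A|\le8db/a$ and $|V_A\cap Q|\le2db/\tau$. The set $U_A=(A\cup V_A)\setminus Q$ contains $\{x\in S:g(x)\ge r+1\}$. Since $\nu=q/L$ outside $Q$, inequality (9) yields

$$\nu(U_A)\le\frac1L\Big(|A|+\sum_{x\in V_A}q(x)\Big)\le138\,b^2e^{-3a/4}\le\tfrac12e^{-a/4}.$$

The last step uses $b\le a^2$ and holds for large enough $a_0$.

Let $\mathcal U$ consist of the unions of two sets $U_A$ that arise in this way. Property 2 follows from the count of the sets $A$. Property 3 follows by applying the construction to $g$ and to $-g$. ■

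We next reduce approximation on $S$ to approximation on much smaller sets. A *protocol with tolerance $r$* is a deterministic procedure with input $f\in\mathcal K$ and a fixed number $T$ of rounds. In round $t$ it does three things:

- it poses a *query* $Q_t\subseteq S$, determined by the earlier messages $\sigma_1,\dots,\sigma_{t-1}$ alone;
- it receives an arbitrary *answer* $h_t\in\mathcal K$ with $\|f-h_t\|_{Q_t}\le r$;
- it emits a *message* $\sigma_t$ from a fixed finite alphabet $\Sigma_t$, as a function of $f,h_1,\dots,h_t$.

Its *length* is $\sum_t\log|\Sigma_t|$. Its *output* is $\bar h=T^{-1}\sum_th_t$, which belongs to $\mathcal K$ by convexity.

**Lemma 8.** *Let $\rho\ge0$ be an integer, $\kappa\ge1$, $a\ge a_0R$, $b=\kappa^\rho a\le a^2$ and $|S|\le de^b$. For every $r\ge0$, there is a protocol with tolerance $r$ that has*

- *at most $(17R\kappa)^\rho$ rounds,*
- *queries of size at most $de^a$, and*
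- *length at most $32\rho(17R)^\rho\kappa^2db$,*

*and whose output always satisfies $\|f-\bar h\|_S\le r+2\rho$.*

*Proof:* We induct on $\rho$, using exactly $T_0^\rho$ rounds, where $T_0=\lceil16R\kappa\rceil\le17R\kappa$. If $S$ is empty, use empty queries and constant messages. If $\rho=0$, query $S$ itself and send a constant message.

Let $\rho\ge1$, and put $a'=b/\kappa$ and $r'=r+2(\rho-1)$. Give every point of $S$ weight $1$, and repeat the following phase $T_0$ times.

1. Apply Lemma 7, with parameters $a',b,r'$, to the normalized weights. Use a fixed rule to select $Q$ and $\mathcal U$.
2. Run the protocol for $\rho-1$ on $Q$. Its output $h\in\mathcal K$ has $\|f-h\|_Q\le r'$.
3. Append to the last message the index of the first $U\in\mathcal U$ that contains $\{x\in S:|f(x)-h(x)|\ge r'+1\}$.
4. Multiply the weights on $U$ by $e^{a'/4}$.

The weights depend only on the messages, and hence so do the queries. The length is at most

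$$T_0\big(32(\rho-1)(17R)^{\rho-1}\kappa^2da'+32\kappa db\big)\le32\rho(17R)^\rho\kappa^2db.$$

Each phase at most doubles the total weight, which therefore never exceeds $2^{T_0}de^b$. Suppose that a point $x$ belongs to the chosen set $U$ in $j\ge1$ phases. In the last of these phases $x\notin Q$, so property 1 of Lemma 7 gives

$$e^{(j-1)a'/4}\le3\cdot2^{T_0}e^{b-a'}.$$

Thus $ja'/4\le b+T_0$. Since $a'\ge16R$, we get

$$j\le4\kappa+4T_0/a'\le T_0/(2R).$$

The error $|f(x)-h(x)|$ is at most $2R$ in these $j$ phases, and at most $r'+1$ in the others. The output $\bar h$ is the average of the phase outputs, so $|f(x)-\bar h(x)|\le r'+2$. ■

Describing each answer separately would be too expensive. However, the union of the queries is small and is determined by the messages, so in hindsight one cheap cover would have served for all of them. That cover is not available while the protocol runs, but the next lemma uses it to bound the total information in well-chosen answers.

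Fix $B\ge1$. For $r>0$, let $M(r)$ be the least $M\ge1$ such that

$$\log N(\mathcal K,S,r)\le Mdb\qquad\text{whenever }1\le b\le B\text{ and }|S|\le de^b.$$

This function is finite and nonincreasing.

**Lemma 9.** *There is a universal $C_1\ge1$ such that, for every integer $\rho\ge2$ and all $r,s\ge C_0\rho$,*

$$M(r+4s+2\rho+1)\le R^{C_1\rho}\,M(r)^{1/2}\,M(s)^{2/\rho}.$$

*Proof:* Let $1\le b\le B$ and $|S|\le de^b$. If $b\le(a_0RM(s))^2$, the required bound on the covering number follows from (6). Otherwise put

$$a=b/M(s),\qquad\kappa=M(s)^{1/\rho},\qquad W=M(r)^{1/2}.$$

Then $a\ge a_0R\sqrt b$, so Lemma 8 applies. Take its protocol with tolerance $r+4s$. Its number of rounds $T$ and its length $\ell$ satisfy

$$T\le(17R)^\rho M(s),\qquad\ell\le R^{C\rho}\kappa^2db.\tag{10}$$

Let the input $X$ be uniform on an arbitrary finite nonempty set $Y\subseteq\mathcal K$. We specify randomized answers, and write $\Gamma_t=(h_1,\sigma_1,\dots,h_{t-1},\sigma_{t-1})$ for the transcript before round $t$.

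*Choice of the answers.* Condition on a value of $\Gamma_t$, which fixes $Q_t$. For $j=0,1,2$, let $e_j$ be the minimum of $I(X;h)$, under this conditioning, over finitely valued random $h\in\mathcal K$ coupled with $X$ so that

$$\|X-h\|_{Q_t}\le r+2js\quad\text{almost surely}.$$

Values of $h$ that are admissible for the same members of $Y$ can be merged without increasing $I(X;h)$. The minimum is therefore attained, by compactness. Choosing $h$ from a smallest $r$-cover on $Q_t$ shows that $e_0\le W^2da$.

If $e_j\le We_{j+1}$ for some $j\in\{0,1\}$, select such a $j$. Otherwise select $j=2$, in which case $e_2\le da$. Given $X$ and $\Gamma_t$, draw $h_t$ from a coupling that attains the selected $e_j$. This is a valid answer, since its error on $Q_t$ is at most $r+4s$.

*A cover chosen in hindsight.* The set $Q^*=\bigcup_tQ_t\subseteq S$ is determined by the messages and has size at most $Tde^a$. For each possible $Q^*$, fix a smallest $s$-cover of $\mathcal K$ on $Q^*$. The logarithm of its size is at most

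$$M(s)\,d\min\{b,\,a+\log T\}\le\big(2+\rho\log(17R)\big)db,$$

by (10) and $M(s)\le a$. Let $Z$ consist of all the messages, together with the first member of this cover that is within $s$ of $X$ on $Q^*$. Then

$$H(Z)\le R^{C\rho}\kappa^2db.\tag{11}$$

Any two inputs compatible with the same value of $Z$ are within $2s$ of each other on every query.

*Charging the answers to $Z$.* Condition again on a value of $\Gamma_t$, and suppose that $j\in\{0,1\}$ was selected. Draw $h'$ from the conditional law of $h_t$ given $Z$, independently of $X$ given $Z$.

Almost surely, $h'$ is within $r+2js$ on $Q_t$ of some input compatible with $Z$. Hence $\|X-h'\|_{Q_t}\le r+2(j+1)s$. The definition of $e_{j+1}$ and the data processing inequality give

$$e_{j+1}\le I(X;h')\le I(Z;h')=I(Z;h_t).$$

So $I(X;h_t)=e_j\le W\,I(Z;h_t)$. Including the case $j=2$ and averaging over $\Gamma_t$, we obtain

$$I(X;h_t\mid\Gamma_t)\le W\,I(Z;h_t\mid\Gamma_t)+da.$$

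By the chain rule, $\sum_tI(Z;h_t\mid\Gamma_t)\le I(Z;\Gamma_{T+1})\le H(Z)$. The messages carry at most $\ell$ units of information. With (10) and (11), this gives

$$I(X;\Gamma_{T+1})\le\ell+W\,H(Z)+Tda\le\Lambda,\qquad\text{where }\Lambda=R^{C\rho}\,W\kappa^2db.$$

*From information to a cover.* The output $\bar h\in\mathcal K$ is a function of $\Gamma_{T+1}$ and lies within $r^*=r+4s+2\rho$ of $X$ on $S$. Since $H(X\mid\bar h)\ge\log|Y|-\Lambda$, some ball of radius $r^*$ centered in $\mathcal K$ contains at least $e^{-\Lambda}|Y|$ members of $Y$. This holds for every finite nonempty $Y\subseteq\mathcal K$.

Start with a $1$-cover $Y_0$ of $\mathcal K$ on $S$ of size at most $(2R+1)^{|S|}$. Repeatedly remove such a ball from what remains of $Y_0$. This yields

$$N(\mathcal K,S,r^*+1)\le e^\Lambda\,(1+\log|Y_0|).$$

Finally, $\log(1+\log|Y_0|)\le R^Cdb$, and the lemma follows. ■

**Lemma 10.** *For every integer $m\ge2$, there is $r_m\in[1,m^{Cm}]$, depending only on $m$, such that $M(r_m)\le R^CB^{\varepsilon/2}$, where $\varepsilon=2^{-m^2}$.*

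*Proof:* Put $\psi(r)=\log M(r)/(C_1\log R)$. Let $\rho=2^j$ with $j\ge1$, and let $r\ge s\ge C_0\rho$. Since $4s+2\rho+1\le7s$, Lemma 9 gives

$$\psi(r+7s)\le\tfrac12\psi(r)+\tfrac2\rho\psi(s)+\rho.$$

Applying this $j$ times, starting from $r=s$, we get

$$\psi(8js)\le\tfrac5\rho\psi(s)+2\rho\le2^{3-j}\psi(s)+2^{j+1}.\tag{12}$$

Let $J=2m+3$ and $s_0=C_02^J$. Apply (12) for $j=J,J-1,\dots,5$, beginning at $s_0$ and using the new radius each time. By induction, the value of $\psi$ after step $j$ is at most

$$\psi(s_0)\prod_{i=j}^J2^{3-i}+2^{j+3},$$

because $2^{3-j}\cdot2^{j+4}+2^{j+1}\le2^{j+3}$ for $j\ge5$.

The final radius $r_m$ is at most $C_02^J(8J)^J\le m^{Cm}$. The final product equals $2^{1-m(2m+1)}\le\varepsilon/2$. Therefore $M(r_m)\le R^{256C_1}M(s_0)^{\varepsilon/2}$, and $M(s_0)\le R^CB$ by (6). ■

It remains to remove convexity and to account for the range of the class.

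*Proof of Theorem 3:* Restrict all functions to $S$ and put $R=4r_m$. We first show that, for every $s\ge t$,

$$\log N(\mathcal F,S,s)\le\log N(\mathcal F,S,2s)+R^Cd\,b^{1+\varepsilon/2}.\tag{13}$$

Let $f_0$ belong to a smallest $2s$-cover of $\mathcal F$, and put

$$\mathcal G=\Big\{\frac{2r_m}{s}(f-f_0):f\in\mathcal F,\ \|f-f_0\|_S\le2s\Big\},\qquad\mathcal K=\operatorname{conv}(\mathcal G\cup-\mathcal G).$$

Both classes take values in $[-R,R]$. Take $\lambda_0\ge Cr_m$ with $C$ large enough. The theorem of [11], applied to $\mathcal G/R$, then provides a $\frac18$-cover of $\mathcal G$ of size at most $(16R)^{Cd}$ in every $L_2(\mu)$.

Suppose that $\mathcal K-\mathcal K=2\mathcal K$ $\frac12$-shatters a set $E$ of size $n\ge1$, and let $y$ be uniform on $\{-1,1\}^E$. Then

$$\frac n4\le\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{x\in E}y(x)g(x)\Big|\le\frac n8+R\sqrt{2n\log\big(2(16R)^{Cd}\big)}.$$

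The first inequality comes from summing the shattering inequalities over $E$ and averaging over $y$. The second uses the cover for the uniform measure on $E$, the Cauchy–Schwarz inequality, and the maximal inequality for finitely many Rademacher sums.

It follows that $n\le R^Cd$, so (5) holds with $R^Cd$ in place of $d$. Lemma 10 with $B=b$ gives

$$\log N(\mathcal G,S,2r_m)\le\log N(\mathcal K,S,r_m)\le R^Cd\,b^{1+\varepsilon/2}.$$

Rescaling and taking the union over $f_0$ proves (13).

Now let $\eta=1/\log(8b)$, so that $b^\eta\le e$, and let $p$ be the least integer with $2^p\ge1/\eta$. We claim that

$$\log N(\mathcal F,S,2^pt)\le Cd\big(b+\log(2/t)\big).$$

If $2^pt\ge2$, a single function is a cover. Otherwise apply (4) at radius $2^pt/4$. This is permitted because $c\eta2^pt/4\ge ct/4\ge t/\lambda_0$.

The inequality $\log z\le\log(2/\varepsilon)+\varepsilon z/2$, with $z=\log(8b)$, shows that $p\le Cm^2b^{\varepsilon/2}$. Applying (13) $p$ times yields

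$$\log N(\mathcal F,S,t)\le Cd\log(2/t)+Cm^2R^Cd\,b^{1+\varepsilon}.$$

Since $R\le m^{Cm}$, the theorem follows. ■

## VI. Conclusion

The loss of scale needed for a multiplier of order $(\log k)^{1+\varepsilon}$ in Theorem 1 is subpolynomial in $1/\varepsilon$, and the same holds for sup-norm covering numbers. The term $\log(1/\delta)$ in the multiplier has optimal order, and the power of $\log k$ is optimal up to $\varepsilon$. We have not determined the optimal loss of scale. In particular, our results do not decide whether a multiplier $O(\log(k/\delta))$ is attainable for every $u$ at a fixed fraction of $\delta$.
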